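\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\sol}{\mathbf{a}}

\title{\LARGE \bf
Collision-Free Motion with a Prescribed Connectivity Graph Is PSPACE-Hard Under Any Constant Range Margin
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barrier certificates are used to keep robots apart while preserving the links of a prescribed graph. This paper asks whether the two objectives can be met together, and whether a given goal can be reached while meeting them. For $N$ identical disk robots in the obstacle-free plane and graphs of bounded degree, the first question is NP-hard and the second is PSPACE-hard, for every sufficiently large ratio of communication range to safety distance. The hardness does not depend on tight tolerances: in both problems, the least sufficient range is equally hard to approximate within a factor $c\sqrt{\log N/\log\log N}$. For reachability, this is optimal up to the power of the logarithm. In the plane, a range of $O(\log^{3/2}N)$ times the longest link of the start and goal formations always suffices, and a constant multiple suffices when the start formation has growth exponent below two.
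\end{abstract}

\section{INTRODUCTION}
A standard way to keep a team of mobile robots connected is to prescribe a graph and keep each of its edges within communication range \cite{ji}. The robots must also avoid each other, and they have a task to perform. A controller that enforces the first two objectives is useful only if they are compatible with each other and with the task.

Wang, Ames, and Egerstedt \cite{wang} encoded both objectives in one compositional barrier function, and used it to filter a nominal waypoint controller. They raised the question of when objectives are composable, and observed in an experiment that a waypoint may be incompatible with the resulting certificate. Later work includes a nonsmooth calculus for such compositions \cite{glotfelter} and sufficient conditions for safe formation transitions that preserve a chosen subgraph \cite{purswani}. One would like an efficient test of compatibility. A conservative test would do: it could be allowed to fail unless the radios have, say, a hundred times the range that is really needed. This paper shows that no such test exists for general graphs, under the usual complexity assumptions.

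Multi-robot motion planning is PSPACE-hard in confined workspaces \cite{hss,abrahamsen}, and so is the motion of planar linkages \cite{hjw}. These reductions use tight packings or exact lengths. Without links, a constant amount of clearance makes planning for disks tractable \cite{demaine,agarwal}. Planning under a connectivity constraint is PSPACE-complete in environments described by graphs \cite{tateo}, while efficient schedules exist for suitably thick lattice formations whose links may change \cite{fekete}. On a line, where vertices may pass each other, a factor of two in cutwidth or pathwidth suffices to transform any layout into any other \cite{arrighi}. These results suggest that a constant range margin should remove all difficulty in free space, but it does not.

The static question is, up to constant factors, the two-dimensional bandwidth problem: place a graph injectively in $\Z^2$ so that its longest edge is short. This problem is NP-hard \cite{bhatt} and has a polylogarithmic approximation \cite{vempala}. Superconstant hardness factors are known for one-dimensional bandwidth \cite{dubey}, and, by topological arguments, for the different objective of metric distortion in $\R^d$ \cite{matousek}. We know of no earlier superconstant factor for two-dimensional bandwidth.

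There are two main contributions. The first concerns the obstacle-free plane and graphs of bounded degree. It is NP-hard to approximate, within $c\sqrt{\log N/\log\log N}$, the least range at which safety and connectivity are composable. It is PSPACE-hard to approximate, within the same factor, the least range at which a goal is reachable (\textit{Theorem} \ref{thm:main}). The reduction stores information in winding numbers, which are insensitive to slack. The second contribution is a tracking theorem in $\R^d$ (\textit{Theorem} \ref{thm:track}). It implies that a polylogarithmic margin always suffices for reachability, and that a constant margin suffices for start formations of growth exponent less than $d$.

Section \ref{sec:pre} relates the certificates to a space of formations and gives a basic maneuver. Section \ref{sec:encode} encodes a constraint problem in a team of robots. Section \ref{sec:hard} shows that the encoding survives a large range margin and proves the hardness results. Section \ref{sec:track} proves the tracking theorem, and Section \ref{sec:end} concludes.

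\section{Barrier Certificates and Formations} \label{sec:pre}
Consider $N\ge2$ robots in $\R^d$, $d\ge2$, with dynamics $\dot\p_i=\mathbf v_i$, $\dot{\mathbf v}_i=\mathbf u_i$ and positive bounds $\|\mathbf u_i\|\le\alpha$, $\|\mathbf v_i\|\le\beta$. Let $\G=(V,E)$ be the required graph. Its edges are called links, and they may cross. Units are chosen so that the safety distance is $D_s=1$, and the communication range is $D_c=\rho$. The letters $C$ and $c$ in estimates denote positive constants that depend only on $d$, unless stated otherwise.

\textit{Definition 2.1}: A \textit{placement} is any point of $(\R^d)^N$. It is \textit{$s$-separated} if all pairwise distances are at least $s$. With $\Delta\p_{ij}=\p_i-\p_j$, the set of safe and connected \textit{formations} is
\begin{multline*}
\X(\G,\rho)=\{\p~|~\|\Delta\p_{ij}\|>1\ \ \forall i\ne j,\\ \|\Delta\p_{ij}\|<\rho\ \ \forall (i,j)\in E\}.
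\end{multline*}

For $\p\in\X(\G,\rho)$, write $d_{ij}=\|\Delta\p_{ij}\|$. The composite barrier function of \cite{wang} is
\begin{multline*}
B=\prod_{i<j}\Big[2\sqrt{\alpha(d_{ij}-1)}+\dot d_{ij}\Big]_+\\ \times\prod_{(i,j)\in E}\Big[2\sqrt{\alpha(\rho-d_{ij})}-\dot d_{ij}\Big]_+ .
\end{multline*}
Let $\mathcal T$ be the set of states with $\p\in\X(\G,\rho)$ and $B>0$, and fix a class $\mathcal K$ function $\kappa$. A trajectory is \textit{certified} if it stays in $\mathcal T$, obeys the bounds on $\mathbf u_i$ and $\mathbf v_i$, and satisfies $\dot B+\kappa(B)\ge0$.

\begin{lemma}\label{lm:cert}
$\mathcal T$ is nonempty if and only if $\X(\G,\rho)$ is nonempty. A certified trajectory from $(\p,0)$ to $(\p',0)$ exists if and only if $\p$ and $\p'$ lie in the same component of $\X(\G,\rho)$.
\end{lemma}
\begin{proof}
Every formation at rest lies in $\mathcal T$, and $\mathcal T$ projects into $\X(\G,\rho)$. Since $\X(\G,\rho)$ is open, two points of one component are joined by a polygonal path in it. Traverse each segment smoothly from rest to rest. As the traversal is slowed down, $\mathbf v$, $\mathbf u$, and $\dot B$ tend to zero uniformly, while $B$ stays bounded away from zero. A slow enough traversal is therefore certified.
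\end{proof}

\textit{Definition 2.2}: $\rho_{\rm comp}(\G)$ is the infimum of the ranges $\rho$ for which $\X(\G,\rho)$ is nonempty. $\rho_{\rm reach}(\G,\p,\p')$ is the infimum of those for which $\p$ and $\p'$ lie in one component of $\X(\G,\rho)$.

The motions in this paper are built from one maneuver, which replaces one coordinate of all robots. It interleaves two layouts, in the spirit of the one-dimensional result of \cite{arrighi}.

\textit{Definition 2.3}: Let $b$ be a positive multiple of $8$. A placement $y$ is \textit{$b$-sparse} if every half-open axis-parallel cube of side $b$ contains at most $\frac12(b/8)^d$ robots. The team is \textit{parked at} $y$ if the robots occupy distinct points of $8\Z^d$ with $\|\p_i-y_i\|_\infty\le b$.

The team can be parked at any $b$-sparse placement, by treating each cell of the grid $b\Z^d$ separately.

\begin{lemma}\label{lm:exchange}
Let $y,y'$ be $b$-sparse placements that differ only in coordinate $e$, and by at most $W$, where $W\ge b$. Any position of the team parked at $y$ can be joined to any position parked at $y'$ by a piecewise linear $2$-separated motion, with speeds at most one and duration at most $CWb^d$. At each time, all robots are within $Cb$ of a placement $w$ such that $w_i$ lies on the segment $[y_i,y_i']$ and
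\begin{equation}\label{eqn:max}
|w_{i,e}-w_{j,e}|\le\max\{|y_{i,e}-y_{j,e}|,|y'_{i,e}-y'_{j,e}|\}
\end{equation}
for all $i,j$.
\end{lemma}
\begin{proof}
Keep the other coordinates fixed. Let $w_{i,e}=\max\{y_{i,e},y'_{i,e}-s\}$ while $s$ decreases from $W$ to $0$, and then $w_{i,e}=\max\{y_{i,e}-s,y'_{i,e}\}$ while $s$ increases to $W$. This path joins $y$ to $y'$, stays on the segments, and satisfies (\ref{eqn:max}). Each robot sits at its place in one of two translated $b$-sparse placements. Hence each cell of $b\Z^d$ holds at most $(b/8)^d$ robots.

Sample the path at $O(W/b)$ steps of size at most $b$. Each cell contains $(b/8)^d$ points of $8\Z^d$ and as many of $8\Z^d+4\cdot\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. To pass from one sample to the next, transfer all robots to the second lattice in the cells of the current sample, and then back to the first lattice, parked at the next sample. In each transfer, all destinations are initially empty.

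A robot going from $x$ to $x'$ moves diagonally to $x+2\cdot\mathbf 1$, follows axis-parallel lines of $4\Z^d+2\cdot\mathbf 1$ to $x'+2\cdot\mathbf 1$, and moves diagonally to $x'$. This route has length at most $Cb$ and keeps distance at least $2$ from all other points of $4\Z^d$. It comes within distance $2$ of at most $Cb^d$ other routes, because the routes start at distinct lattice points. A greedy coloring thus splits the transfer into $Cb^d$ rounds of duration $Cb$.
\end{proof}

\section{Encoding Constraints in a Team of Robots}\label{sec:encode}
In this section and the next, $d=2$.

\textit{Definition 3.1}: A \textit{grid problem} has $n\ge2$ variables, indexed by the points $u$ of a rectangle in $\Z^2$, with values in $\{1,\dots,q\}$. It lists \textit{conflicts} $\{(u,a),(u',a')\}$, in which $u$ and $u'$ are grid neighbors. A \textit{solution} is an assignment $\sol=(a_u)$ containing no conflict. Two solutions are \textit{equivalent} if they are joined by a sequence of solutions in which one variable changes at a time.

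Fix a grid problem and an integer $L$, the largest range that the encoding has to withstand. Throughout, $L$ is larger than a constant $L_0(q)$. Put $g=L^7$.

\subsection{A Complex and Its Flat States}
For each variable $u$, let $\Gamma_u$ be the grid graph on $\{0,\dots,g\}\times\{0,\dots,qg\}$. Its elementary $4$-cycles are called \textit{loops}. A loop between rows $k-1$ and $k$ has the \textit{value} $a\in\{1,\dots,q\}$ with $a\equiv k\pmod q$. The \textit{base} $o_F$ of a loop $F$ is its lower left vertex. Two loops \textit{conflict} if their variables and values do.

For each loop $F$, let $T_F$ be a rooted tree of degree at most three. It consists of a path with at least one edge, called the spine, which starts at the root, and one \textit{leg} for each loop that conflicts with $F$. A leg is a path with $6g+1$ edges, and different legs start at different spine vertices. The spine is no longer than this requires.

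Attach the product $F\times T_F$, called the \textit{tube} of $F$, to $\Gamma_u$ along $F\times\{\text{root}\}$. For conflicting loops $F,F'$, identify the vertices $(o_F,t)$ and $(o_{F'},t')$, where $t,t'$ are the ends of the two corresponding legs. Cut every square of every tube into two triangles. The result is a simplicial complex $\Y$ whose degrees are bounded by an absolute constant. The loops themselves are not filled in.

Each vertex $v$ has a \textit{home} $u(v)$, the variable of a tube containing it. At most $Cq^2g^5$ vertices have the same home.

\textit{Definition 3.2}: A map $Z$ from the vertices of $\Y$ to $\Z^2$, extended affinely over the triangles, is \textit{local} if $\|Z(v)-2g\,u(v)\|_\infty\le3g$ for all $v$. It is a \textit{flat state} if, in addition, adjacent vertices differ by at most one in each coordinate, and one of the two coordinates is constant on each triangle. A \textit{move} passes between two flat states that have one coordinate function in common.

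A solution $\sol$ gives flat states as follows. On $\Gamma_u$, put
\[
Z(i,k)=2g\,u+\big(i,\lfloor(k+q-a_u)/q\rfloor\big).
\]
Loops of value $a_u$ become boundaries of unit squares and are called \textit{open}. The others become horizontal unit segments and are called \textit{closed}. In each conflicting pair, choose one loop as the \textit{owner}, so that open loops own all their pairs. This is possible because $\sol$ is a solution.

On the spine of $T_F$, and on the legs of the pairs that $F$ owns, put $Z(v,t)=Z(v)$. We say that these parts are \textit{retracted}. Now consider the leg of $F$ for a pair owned by $F'$, so that $F$ is closed. Along its first edge, the copy of $F$ shrinks to the point $Z(o_F)$. This point then travels to $Z(o_{F'})$ by steps of length zero or one, horizontally along the next $3g$ edges and vertically along the last $3g$. In each of these two blocks, the unit steps come first. This defines a flat state, and its first coordinate depends only on the owners.

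\begin{lemma}\label{lm:moves}
The flat states of equivalent solutions, with any permitted owners, are joined by a sequence of moves.
\end{lemma}
\begin{proof}
If two solutions differ in one variable, no two loops that are open in either of them conflict. So some choice of owners is permitted for both. With that choice, the two states differ by one move.

It remains to pass the ownership of a pair from $F$ to $F'$ when both are closed. This takes three moves on the two legs. First, give the leg of $F$ its new first coordinate, and make the first coordinate on the leg of $F'$ equal to that of $Z(o_{F'})$ after the first edge. Next, give both legs their new second coordinates. Last, give the leg of $F'$ its new first coordinate.

In both intermediate states, and on both legs, the second coordinate is constant along the first $3g+1$ edges. Along the last $3g$ edges, the first coordinate is constant. The ends of the legs agree, so these are flat states.
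\end{proof}

\subsection{The Team}
A \textit{sheet} of size $r$ is a set of robots linked as the grid graph on $\{0,\dots,r\}^2$. Its robot $(0,0)$ is its \textit{anchor}. A \textit{chain} of size $k$ is a path with $2k$ links. Put
\[
M=(4L+1)^2+1,\qquad P=L^{C_0},
\]
where $C_0$ is an absolute integer constant fixed in the proof of \textit{Lemma} \ref{lm:layout}. Define powers of $L$ by
\[
r_M=L^3,\quad s_j=Pr_j,\quad r_{j-1}=L^4s_j,\quad H=L^4s_1 .
\]
The graph $\G$ has three kinds of parts.
\begin{enumerate}
\item \textit{Levels.} For $j=1,\dots,M$, subdivide each triangle of $\Y$ regularly, so that each edge is cut into $H/s_j$ parts. The vertices of the subdivision are the \textit{nodes} of level $j$. Each node carries its own sheet of size $r_j$. The anchors of adjacent nodes are joined by a chain of size $4s_j$.
\item \textit{Main sheets.} Each variable $u$ has a sheet of size $gH$, with standard position $2gHu+\{0,\dots,gH\}^2$. Neighboring main sheets are joined by a straight path of $gH$ unit links, in line with their bottom rows or left columns.
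\item \textit{Ties.} These are chains of size $3H$. For each vertex of $\Y$, its anchors at consecutive levels are tied. The level $1$ anchor of $(i,k)\in\Gamma_u$ is tied to a robot of the main sheet of $u$ whose grid coordinates are each within $H$ of $(iH,kH/q)$. In each main sheet, these robots are chosen in distinct rows and distinct columns. This is possible since $H\ge(g+1)(qg+1)$.
\end{enumerate}
The graph is connected, and its degrees are bounded by an absolute constant. Since $H\le L^{CM}$,
\begin{equation}\label{eqn:size}
n\le N\le n\exp(CL^2\log L).
\end{equation}

\subsection{Layouts with Short Links}
In a flat state, $\Y$ lies on grid lines, so the levels can be laid side by side. Chains are routed along rows and columns reserved for their endpoints, a standard device in wiring problems, see e.g. \cite{barrett}.

\begin{lemma}\label{lm:layout}
There is an absolute constant $\mu$ such that every flat state $Z$ has a layout $f_Z:V\to\Z^2$ with links of length at most one and at most $\mu$ robots at each point. Each coordinate of $f_Z$ depends only on the same coordinate of $Z$.
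\end{lemma}
\begin{proof}
Distances in this proof are in the maximum norm. Color the vertices of $\Y$ properly by bounded integers $\chi(v)$, and extend $\Theta(v)=(\chi(v),\chi(v)^2)$ affinely. Then $\Theta$ is bounded, and nondegenerate on every triangle. Put $\vartheta=L^{-8}$ and $\eta=H/L^3$. The \textit{ideal position} of a node $z$ of level $j$ is
\[
I(z)=HZ(z)+\vartheta H\Theta(z)+j\eta\mathbf 1 .
\]

\textit{Step 1: colors.} Two nodes of level $j$ \textit{interfere} if their ideal positions are within $10s_j$ for some local map $Z$, or if both are vertices of $\Y$ whose homes are within distance $4$. We claim that a node interferes with at most $L^C$ others.

The nodes of a triangle are indexed by integer vectors $k$, and for a local $Z$ they satisfy $I=\text{const}+s_j(A+\vartheta A')k$. Here $A$ and $A'$ are integer matrices with $\|A\|\le Cg$, $\|A'\|\le C$, and $\det A'\ne0$. Thus
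\[
\det(A+\vartheta A')=n_0+n_1\vartheta+n_2\vartheta^2
\]
with integer coefficients, $|n_1|\le Cg$, and $1\le|n_2|\le C$. The first nonzero term dominates, so the determinant has modulus at least $\vartheta^2$. Therefore $\|(A+\vartheta A')^{-1}\|\le Cg\vartheta^{-2}$, and at most $Cg^2\vartheta^{-4}$ nodes of the triangle have ideal positions within $10s_j$ of a given point. A local map has at most $(6g+1)^6$ restrictions to a triangle, and only $Cq^2g^5$ triangles have homes close enough to matter. This proves the claim.

Choose $C_0$ so large that the nodes can be colored greedily by even integers $\omega(z)\in[0,P-2]$, with different colors on interfering nodes. This coloring does not depend on $Z$.

\textit{Step 2: positions.} Main sheets and the paths between them keep their standard positions. The sheet of a node $z$ of level $j$ is a translate of $\{0,\dots,r_j\}^2$, with its anchor at
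\[
s_j\lfloor I(z)/s_j\rfloor+\omega(z)r_j\mathbf 1 .
\]
It lies in the cell of $s_j\Z^2$ that contains $I(z)$. Hence sheets of one level are disjoint, and anchors of interfering nodes differ in both coordinates.

The endpoints of each chain of size $k$ are now within distance $k$. Its first $k$ links adjust the first coordinate, and its last $k$ links adjust the second. In each half, the moving coordinate rises by unit steps, waits for at most one step, and descends to its final value. A chain thus puts at most four robots on any point. Each of its robots is within $k$ of both endpoints and shares a coordinate with one of them. All these rules act on the two coordinates separately.

\textit{Step 3: multiplicity.} Fix $w\in\Z^2$. The level $j$ anchors within $4s_j$ of $w$ interfere pairwise, so at most two of them share a coordinate with $w$. Hence level $j$ puts a bounded number of robots on $w$.

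Since $Z$ is flat, each robot of level $j$ has a coordinate within $5s_j+C\vartheta H<\eta/3$ of $H\Z+j\eta$. Also $M\eta\le H/2$. So at most two levels meet $w$.

The anchor of a vertex of $\Y$ at level $j$ has both coordinates within $\eta/3$ of $H\Z+j\eta$. Such anchors at different levels therefore differ in both coordinates. Those of the same level that are within $3H$ of $w$ interfere, and also differ in both coordinates. So do the tied robots of main sheets within $3H$ of $w$. Thus at most four tie endpoints within $3H$ of $w$ share a coordinate with it, and each carries at most two ties. This completes the bound.
\end{proof}

Fix an absolute multiple $b$ of $8$ with $\frac12(b/8)^2\ge\mu$, so that every $bf_Z$ is $b$-sparse. For a solution $\sol$, take one of its flat states $Z$, and let $\p^{\sol}$ be parked at $bf_Z$. By \textit{Lemmas} \ref{lm:exchange} and \ref{lm:layout}, each move is carried out by a $2$-separated motion whose links have length at most $Cb$. Together with \textit{Lemma} \ref{lm:moves}, this proves the following.

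\begin{lemma}\label{lm:complete}
There is an absolute constant $\rho_0$ such that $\p^{\sol}\in\X(\G,\rho_0)$ for every solution $\sol$, and equivalent solutions give formations in the same component of $\X(\G,\rho_0)$.
\end{lemma}

\section{Hardness of Composition and Reachability}\label{sec:hard}
We now raise the range from $\rho_0$ to $L$, and show that every formation still determines a solution up to equivalence. Fix $\p\in\X(\G,L)$.

\subsection{Sheets Cover Disks}
For a sheet of size $r$, bilinear interpolation of the robot positions gives a $CL$-Lipschitz map $\Phi:[0,r]^2\to\R^2$. Each point of its image is within $2L$ of a robot of the sheet. We use the Hex theorem \cite{gale} in the following form: if two open sets cover a square, one of them contains a path joining two opposite sides.

\begin{lemma}\label{lm:sheet}
Let $r$ be a multiple of $L^3$ and $\delta=r/L^2$. There is a disk of radius $\delta$ that is contained in the image of every continuous $\Psi:[0,r]^2\to\R^2$ with $\sup\|\Psi-\Phi\|\le\delta$.
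\end{lemma}
\begin{proof}
Suppose not. For each $w\in8\delta\Z^2$, some such map omits a point within $\delta$ of $w$. Translating it gives a map $\Psi_w$ that omits $w$ and is within $2\delta$ of $\Phi$. Let $\chi_w:\R^2\to[0,1]$ be continuous, equal to one within $2\delta$ of $w$, and zero beyond $3\delta$. Put
\[
\Psi=\Phi+\sum_w(\chi_w\circ\Phi)(\Psi_w-\Phi).
\]
This map is within $2\delta$ of $\Phi$. If $\Psi(x)=w$, then $\chi_w(\Phi(x))=1$ and so $\Psi_w(x)=w$, which is impossible. Hence, for some $\xi\in(0,\delta)$, the image of $\Psi$ has distance greater than $2\xi$ from $8\delta\Z^2$ in the maximum norm.

For $l=1,2$, let $A_l$ be the set on which neither coordinate of $\Psi$ has distance exactly $l\xi$ from $8\delta\Z$. These open sets cover the square, so one of them contains a path joining opposite sides. Along this path, each coordinate of $\Psi$ varies by at most $8\delta$, and so $\Phi$ varies by at most $C\delta$.

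The path meets $r+1$ parallel grid lines. On each, at least $\delta/L$ grid points lie within $\delta/L$ of the path. Thus at least $r\delta/L$ robots lie in a disk of radius $C\delta$. Separation gives $r\delta/L\le C\delta^2$, that is, $L\le C$. This is false for large $L$.
\end{proof}

Let $\Phi_j:\Y\to\R^2$ interpolate the anchors of level $j$ affinely on the subdivision. The next lemma shows that the levels cannot all cover the same region. Overlap that accumulates over scales is also the mechanism behind trees of small density and large bandwidth \cite{chung}.

\begin{lemma}\label{lm:hole}
Every disk of radius $H$ contains a point that is omitted by some $\Phi_j$.
\end{lemma}
\begin{proof}
Suppose that a disk $\Omega_0$ of radius $H\ge L^2s_1$ is covered by every $\Phi_j$. Assume that a disk $\Omega_{j-1}\subseteq\Omega_0$ of radius at least $L^2s_j$ has been found. Its center lies in $\Phi_j(\Y)$. So the whole image of some sheet of level $j$ is within $CLs_j$ of that center, and lies in $\Omega_{j-1}$. By \textit{Lemma} \ref{lm:sheet}, this image contains a disk $\Omega_j$ of radius $r_j/L^2$, which equals $L^2s_{j+1}$ when $j<M$.

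The center of $\Omega_M$ lies in the images of $M$ different sheets, so $M$ robots are within $2L$ of it. Comparing areas shows that at most $(4L+1)^2=M-1$ robots fit there.
\end{proof}

\subsection{Reading a Solution from a Formation}
Put $\varepsilon=L^4H$. Counting links gives three estimates. The map $\Phi_j$ varies by at most $CLH$ on each triangle of $\Y$. The maps $\Phi_j$ and $\Phi_1$ differ by at most $CMLH$. Finally, draw $\Gamma_u$ in $[0,gH]^2$ with $(i,k)$ at $(iH,kH/q)$. Then on $\Gamma_u$, each $\Phi_j$ is within $CMLH$ of the map $\Phi^u$ of the main sheet of $u$. All three bounds are $O(\varepsilon/L)$.

\textit{Definition 4.1}: The \textit{location} of a loop $F$ is $\Phi_1(o_F)$. The loop is \textit{stuck} if $\Phi_1$ maps all vertices of its tube within $\varepsilon$ of its location. A value $a$ is \textit{active} at $u$ if $\Gamma_u$ has two stuck loops of value $a$ whose locations are at least $8\varepsilon$ apart.

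\begin{lemma}\label{lm:active}
Every variable has an active value.
\end{lemma}
\begin{proof}
Let $\Omega$ be the disk given by \textit{Lemma} \ref{lm:sheet} for $\Phi^u$. Its radius is $gH/L^2=L\varepsilon$. Take any disk of radius $H$ in $\Omega$, and in it a point $w$ omitted by some $\Phi_j$.

We claim that $\Phi_j(F)$ has nonzero winding number about $w$ for some loop $F$ of $\Gamma_u$. Suppose not. For each loop $F$, one disk of radius $\varepsilon$ contains both $\Phi_j(F)$ and the image under $\Phi^u$ of the rectangle bounded by $F$. If this disk misses $w$, extend $\Phi_j|_F$ over the rectangle inside it. Otherwise, extend inside the disk of radius $2\varepsilon$ about $w$ with $w$ removed, which is possible because the winding number is zero. The extensions form a continuous map of $[0,gH]^2$ that is within $4\varepsilon$ of $\Phi^u$ and omits $w\in\Omega$. This contradiction proves the claim.

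Every cycle $F\times\{t\}$ of the tube is homotopic to $F$ in $\Y$, and $\Phi_j(\Y)$ omits $w$. So the image of each such cycle winds around $w$, and has $w$ in its convex hull. Since that image has diameter at most $CLH$, the map $\Phi_1$ sends all vertices of the tube within $\varepsilon/2$ of $w$. Thus $F$ is stuck, and its location is within $\varepsilon$ of the center of the chosen disk.

Apply this to $q+1$ disks in $\Omega$ whose centers are pairwise at least $10\varepsilon$ apart. Two of the resulting loops have the same value, and that value is active.
\end{proof}

\begin{lemma}\label{lm:conflict}
Let $\p,\p'\in\X(\G,L)$ satisfy $\|\p_i-\p_i'\|\le\varepsilon/4$ for all $i$. If $a$ is active at $u$ in $\p$, and $a'$ is active at $u'$ in $\p'$, then $(u,a)$ and $(u',a')$ do not conflict.
\end{lemma}
\begin{proof}
Let $F_1,F_2$ be two loops that make $a$ active in $\p$. Let $F'$ be a loop of $\Gamma_{u'}$ of value $a'$ that is stuck in $\p'$. In $\p$, the vertices of the tube of $F'$ are within $3\varepsilon/2$ of its location. If there is a conflict, this tube shares a vertex with the tube of $F_1$ and with the tube of $F_2$. Both locations are then within $5\varepsilon/2$ of that of $F'$, so they are at most $5\varepsilon$ apart. This is a contradiction.
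\end{proof}

\begin{theorem}\label{thm:universal}
{\it Given a grid problem and an integer $L\ge L_0(q)$, the graph $\G$ is connected, has degree bounded by an absolute constant, and satisfies (\ref{eqn:size}). For every $\rho\in[\rho_0,L]$:
\begin{enumerate}
\item $\X(\G,\rho)$ is nonempty if and only if the problem has a solution;
\item $\p^{\sol}$ and $\p^{\sol'}$ lie in one component of $\X(\G,\rho)$ if and only if the solutions $\sol$ and $\sol'$ are equivalent.
\end{enumerate}
The graph, and the formation $\p^{\sol}$ for a given $\sol$, can be computed in time polynomial in $N$.}
\end{theorem}
\begin{proof}
Sufficiency in both statements is \textit{Lemma} \ref{lm:complete}. For necessity, take $\p\in\X(\G,L)$ and select an active value at each variable. By \textit{Lemma} \ref{lm:conflict} with $\p'=\p$, the selection is a solution.

If $\p$ and $\p'$ are as in that lemma, every mixture of a selection for $\p$ and a selection for $\p'$ is a solution. The two selections are therefore equivalent. So the equivalence class of the selection is well defined and locally constant on $\X(\G,L)$.

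In $\p^{\sol}$, the level $1$ anchor of each vertex $v$ is within $CH$ of $bHZ(v)$. Open loops have fully retracted tubes, so they are stuck. Open loops in the first and last columns of $\Gamma_u$ are at least $(g-C)H\ge8\varepsilon$ apart. Hence $\sol$ is a selection for $\p^{\sol}$, and the second statement follows.

The construction uses only greedy colorings, enumeration of the restrictions of local maps to two triangles, and explicit formulas. It therefore takes polynomial time.
\end{proof}

\subsection{The Hardness Results}
Three known facts are needed. For some fixed $q$, it is NP-hard to decide whether a grid problem has a solution. This is bounded tiling with a fixed tile set and a prescribed boundary \cite{boas}; a value is forbidden at a variable by putting it in conflict with all values of a neighbor. For some fixed $q$, it is PSPACE-hard to decide whether two given solutions are equivalent, even when the rectangle is a single row. This is Wrochna's theorem on $H$-word reconfiguration \cite{wrochna}. Finally, deciding whether two points lie in one component of a semialgebraic set is in PSPACE \cite{canny}.

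\begin{theorem}\label{thm:main}
{\it There are absolute constants $\rho_0,\Delta,c>0$ for which the following holds for robots in the obstacle-free plane and connected required graphs of degree at most $\Delta$.
\begin{enumerate}
\item For each fixed rational $D_c/D_s\ge\rho_0$, deciding whether $\mathcal T$ is nonempty is NP-hard. Deciding whether a certified trajectory joins two given rational formations at rest is PSPACE-complete.
\item Approximating $\rho_{\rm comp}$ within a factor $c\sqrt{\log N/\log\log N}$ is NP-hard. Approximating $\rho_{\rm reach}$ within this factor is PSPACE-hard, even when all links of both formations are shorter than $\rho_0$.
\end{enumerate}}
\end{theorem}
\begin{proof}
The first part follows from \textit{Lemma} \ref{lm:cert}, the three facts above, and \textit{Theorem} \ref{thm:universal} with a fixed $L\ge D_c/D_s$.

For the second part, take $n$ large and $L=\lfloor\sqrt{\log n/\log\log n}\rfloor$. By (\ref{eqn:size}), $N\le n^C$. So the reduction takes polynomial time, and $L\ge c'\sqrt{\log N/\log\log N}$ for a constant $c'>0$. The optimal range is at most $\rho_0$ for positive instances and at least $L$ for negative ones. Take $c<c'/\rho_0$.
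\end{proof}

Scaling and rounding show that $\rho_{\rm comp}(\G)$ is within a constant factor of the two-dimensional bandwidth of $\G$. That quantity is therefore also NP-hard to approximate within $c\sqrt{\log N/\log\log N}$, for a smaller $c$.

\section{Tracking with a Range Margin}\label{sec:track}
We return to any dimension $d\ge2$, and show that the hardness factor for reachability cannot be more than polylogarithmic. A nominal plan, which may contain collisions, is corrected by a sum of slowly varying displacements at different scales, as in Assouad's embedding \cite{assouad}.

The signs of the displacements come from the Beck--Fiala theorem \cite{beck}: finitely many vectors of $\ell_1$ norm at most one have a signed sum of $\ell_\infty$ norm at most two. There are only finitely many choices of signs, so this also holds with countably many coordinates.

\begin{lemma}\label{lm:balance}
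Let $f_1,\dots,f_k$ be functions on a finite disjoint union of copies of $\R^d$. Suppose that each is a sum of at most $m$ functions, each of which has $C^{2d+2}$ norm at most one and is supported in a ball of radius $r_0$. Then some signed sum of $f_1,\dots,f_k$ is bounded in modulus by $C(d,r_0)m$.
\end{lemma}
\begin{proof}
Take a smooth $\chi$ supported in $(-1,1)^d$ whose integer translates sum to one. For each copy of $\R^d$ and each $x\in\Z^d$, expand $\chi(\cdot-x)f$ in a Fourier series on $x+[-1,1]^d$. Multiply the coefficient of index $\xi\in\Z^d$ by $(1+\|\xi\|)^{d+1}$. Let $Sf$ list the real and imaginary parts of all these numbers.

For each summand, only boundedly many $x$ contribute, and the Fourier coefficients are $O((1+\|\xi\|)^{-2d-2})$. Hence $\|Sf_l\|_1\le C(d,r_0)m$. Summing the series gives $\sup|f|\le C\|Sf\|_\infty$ for every signed sum $f$. Since $S$ is linear, the Beck--Fiala theorem gives the result.
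\end{proof}

\textit{Definition 5.1}: A placement has \textit{growth} $(A,\gamma)$ if every axis-parallel cube of side $r\ge1$ contains at most $Ar^\gamma$ robots.

Every formation has growth $(C,d)$. Formations along a line have exponent $\gamma=1$, and planar formations of aerial robots have $\gamma=2<d=3$.

\begin{theorem}\label{thm:track}
{\it There is a constant $\sigma=\sigma(d)$ with the following property. Let $2\le R\le t_f$, and let $\hat\p$ be a nominal motion on $[0,t_f]$ with speeds at most one. Suppose that $\hat\p(0)$ and $\hat\p(t_f)$ are $\sigma$-separated, and that each $\hat\p(t)$ can be made $\sigma$-separated by displacing every robot by at most $R$. Put $\ell_{ij}=\max_t\|\Delta\hat\p_{ij}(t)\|$. Then there is a piecewise linear $2$-separated motion $\p$ on $[0,t_f]$, with the same endpoints, such that for all $i\ne j$,
\begin{align*}
\|\Delta\p_{ij}(t)\|&\le C(\log R)^{1+1/d}\,\ell_{ij},\\
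\|\p_i(t)-\hat\p_i(t)\|&\le CR,\qquad \|\dot\p_i(t)\|\le C\log R .
\end{align*}
If $\hat\p(0)$ has growth $(A,\gamma)$ with $0<\gamma<d$, the logarithmic factors can be omitted, with $C$ depending on $d,A,\gamma$.}
\end{theorem}
\begin{proof}
Let $b=2^{k_0}\ge\max\{8,\sigma\}$ and lengths $\lambda_k\ge1$, $k\ge k_0$, be parameters. Put $K=\max\{k_0,\lceil\log_2R\rceil\}$ and $z=\hat\p(0)$. Let $m_k$ be the largest number of points $z_i$ in an axis-parallel cube of side $2\lambda_k$.

\textit{Step 1: corrected placements.} Divide $[0,t_f]$ into equal intervals of length between $R/2$ and $R$. Form a list of stages $\nu$, each with a time $t_\nu$ and a height $K_\nu$. At time $0$, the heights rise from $k_0$ to $K$ in unit steps. The interior division points follow, with height $K$. At time $t_f$, the heights fall from $K$ to $k_0$.

For each $k$, tile $\R^d$ by cubes $Q$ of side $\lambda_k$, and put
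\[
\varphi_Q(x)=\big[1-2\,\mathrm{dist}_\infty(x,Q)/\lambda_k\big]_+ .
\]
The cubes fall into $2^d$ parity classes. Within a class, the sets $\{\varphi_Q>0\}$ are disjoint. With $J=2d+4$, define coordinate $e$ of the placement $y^\nu$ by
\[
y^\nu_{i,e}=\hat\p_{i,e}(t_\nu)+\sum_{k=k_0}^{K_\nu-1}\sum_{l=1}^J\sum_Q\pm2^k\varphi_Q(z_i),
\]
with a separate sign for every $(\nu,e,k,l,Q)$. For any signs, the correction is at most $C2^{K_\nu}$, and
\begin{equation}\label{eqn:lip}
|y^\nu_{i,e}-y^\nu_{j,e}|\le\Big(1+C\sum_{k=k_0}^{K-1}\frac{2^k}{\lambda_k}\Big)\ell_{ij}.
\end{equation}
The first and last placements are $\hat\p(0)$ and $\hat\p(t_f)$. Change each $y^\nu$ into $y^{\nu+1}$ one coordinate at a time, and call all placements in the resulting list \textit{hybrids}. Each sign occurs in at most $d$ hybrids.

\textit{Step 2: choice of signs.} We show that the signs can be chosen to make all hybrids $b$-sparse, provided that
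\begin{equation}\label{eqn:small}
\sigma^{-d}+\sum_{k=k_0}^{K-1}m_k2^{-kd}\le c_0
\end{equation}
for a small constant $c_0=c_0(d)$.

Let $\zeta$ be a random vector whose coordinates are independent sums of $J$ independent uniform variables on $[-1,1]$. Its density $\psi$ is $C^{2d+2}$, has compact support, and is bounded below by a positive constant on $[-1,1]^d$. Treat all signs not yet fixed as independent and uniform. For a hybrid $y$, let $U_y$ be the sum over $i$ of the densities of $y_i+b\zeta$.

A uniform variable on $[-b,b]$, plus $\sum_{k'=k_0}^{k-1}\pm2^{k'}$ with random signs, is uniform on $[-2^k,2^k]$. At every scale, some cube has $\varphi_Q(z_i)=1$. This gives the following fact.

$(*)$ If all heights in $y$ are at least $k$, and no sign of scale below $k$ is fixed, then the density of $y_i+b\zeta$ is a mixture of translates of $2^{-kd}\psi(\cdot/2^k)$.

At the start, apply $(*)$ with $k$ the smallest height in $y$. Each density is at most $C2^{-kd}$. It is supported within $C2^k$ of the position of robot $i$ in one $\sigma$-separated placement. This placement is $\hat\p(0)$ or $\hat\p(t_f)$ while the heights change, and otherwise it exists because $R\le2^K$. Since $2^k\ge\sigma$, we get $U_y\le C\sigma^{-d}$.

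Now fix the signs from the largest scale to the smallest. At scale $k$, use one round for each choice of $e$, $l$, and parity class, treating all stages together. In a round, each robot in each hybrid depends on at most one of the signs being fixed. So the change of the functions $U_y$ is a signed sum, with one term for each sign.

That term is a sum, over at most $m_k$ robots in at most $d$ hybrids, of half the difference of two conditional densities. An affected hybrid has one height above $k$, so all its heights are at least $k$, and $(*)$ applies. All larger scales are already fixed, so each difference is supported in a ball of radius $C2^k$. After rescaling space by $2^k$, \textit{Lemma} \ref{lm:balance} gives signs that raise every $U_y$ by at most $Cm_k2^{-kd}$.

There are $dJ2^d$ rounds per scale. At the end, therefore,
\[
U_y(x)=\sum_ib^{-d}\psi\big((x-y_i)/b\big)\le Cc_0 .
\]
Every cube of side $b$ then contains at most $Cc_0b^d$ robots, which is $b$-sparseness for small $c_0$.

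\textit{Step 3: parameters.} Fix $\sigma\ge8\sqrt d+2$ with $\sigma^{-d}\le c_0/2$. In general, take $\lambda_k=2^k/b$. Then $m_k2^{-kd}\le Cb^{-d}$, and there are at most $C\log R$ scales. So (\ref{eqn:small}) holds with some $b\le C(\log R)^{1/d}$, and the sum in (\ref{eqn:lip}) is at most $Cb\log R$.

Under the growth condition, take $\lambda_k=2^{\theta k}$ with $\theta=(1+d/\gamma)/2$. Then $m_k2^{-kd}\le A2^\gamma2^{(\theta\gamma-d)k}$, and both sums are convergent geometric series. A constant $b=b(d,A,\gamma)$ suffices. In both cases, $2^K\le CR$.

\textit{Step 4: motion.} Move all robots in straight lines from $\hat\p(0)$ to nearest points of $8\Z^d$. Each moves by at most $4\sqrt d$, so the team stays $2$-separated. Apply \textit{Lemma} \ref{lm:exchange} between consecutive hybrids, and finish with the reverse of such a rounding at $\hat\p(t_f)$.

The passage from $y^\nu$ to $y^{\nu+1}$ takes time at most $C2^{K_\nu}b^d$ at unit speed. Assign the rising stages to the first time interval and the falling stages to the last. Each interval then has work of duration at most $CRb^d$, so speeds $Cb^d$ suffice. The deviation from $\hat\p(t)$ is at most $CR$. Finally, $\ell_{ij}\ge1$, so (\ref{eqn:max}) and (\ref{eqn:lip}) give
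\[
\|\Delta\p_{ij}(t)\|\le C\Big(b+\sum_{k=k_0}^{K-1}2^k/\lambda_k\Big)\ell_{ij}.
\]
This proves both statements.
\end{proof}

The hypothesis on $R$ holds whenever some $\sigma$-separated motion stays within $R$ of the plan, even one that breaks every link. Keeping the links thus costs only a constant factor in deviation, given the stated margins in range, speed, and clearance.

\begin{corollary}\label{cor:upper}
Let $\p,\p'$ have all pairwise distances greater than one, let $\G$ have at least one link, and let $\ell$ be the greatest link length in $\p$ or $\p'$. Then
\[
\ell\le\rho_{\rm reach}(\G,\p,\p')\le C(\log N)^{1+1/d}\,\ell .
\]
If $\p$ has growth $(A,\gamma)$ with $0<\gamma<d$, then $\rho_{\rm reach}\le C(d,A,\gamma)\,\ell$.
\end{corollary}
\begin{proof}
The lower bound is immediate. Dilate $\p$ to $\sigma\p$, and let $\hat\p$ interpolate slowly and linearly from $\sigma\p$ to $\sigma\p'$. Any placement becomes $\sigma$-separated if the robots are sorted by first coordinate and the $k$th is shifted by $k\sigma$ in that coordinate. So \textit{Theorem} \ref{thm:track} applies with $R=\sigma N$, and $\ell_{ij}\le\sigma\ell$ on links. Dilation preserves the growth condition. Finish by contracting $\sigma\p'$ to $\p'$.
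\end{proof}

In the plane, the condition $\gamma<2$ cannot be relaxed to $\gamma=2$. Inequivalent solutions in \textit{Theorem} \ref{thm:universal} give $\ell<\rho_0$ and $\rho_{\rm reach}\ge L$, for arbitrarily large $L$.

\section{Conclusion and future work}\label{sec:end}
For planar teams with a prescribed graph, no constant range margin makes it easy to decide whether safety and connectivity are composable, or whether a goal is compatible with their certificates. The least range needed to reach a goal is PSPACE-hard to approximate within $c\sqrt{\log N/\log\log N}$. The longest link determines it within $O(\log^{3/2}N)$, and within a constant when the start formation has growth exponent below two.

The hardness results are asymptotic, and the teams used in the reduction are very large. They do not cover teams that may switch among all connected graphs. It remains open to find the right power of the logarithm between $1/2$ and $3/2$, and to decide whether a constant margin suffices when the prescribed graph is a tree.

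\begin{thebibliography}{99}
\bibitem{ji} M. Ji and M. Egerstedt. Distributed coordination control of multiagent systems while preserving connectedness. \emph{IEEE Trans. Robotics}, 23(4), 2007.
\bibitem{wang} L. Wang, A. D. Ames, and M. Egerstedt. Multi-objective compositions for collision-free connectivity maintenance in teams of mobile robots. arXiv:1608.06887, 2016.
\bibitem{glotfelter} P. Glotfelter, J. Cort\'es, and M. Egerstedt. Nonsmooth barrier functions with applications to multi-robot systems. \emph{IEEE Control Systems Letters}, 1(2), 2017.
\bibitem{purswani} Y. Purswani, S. Agarwal, and A. Tiwari. Safety and connectivity certificates for finite-time formation transitions. arXiv:2611.13927, 2026.
\bibitem{hss} J. E. Hopcroft, J. T. Schwartz, and M. Sharir. On the complexity of motion planning for multiple independent objects. \emph{Int. J. Robotics Research}, 3(4), 1984.
\bibitem{abrahamsen} M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. L\"offler, L. Schlipf, A. Schulz, and J. Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. arXiv:2412.21017.
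\bibitem{hjw} J. Hopcroft, D. Joseph, and S. Whitesides. Movement problems for 2-dimensional linkages. \emph{SIAM J. Computing}, 13(3), 1984.
\bibitem{demaine} E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer. Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch. arXiv:1801.01689, 2018.
\bibitem{agarwal} P. K. Agarwal, T. Geft, D. Halperin, and E. Taylor. Multi-robot motion planning for unit discs with revolving areas. arXiv:2210.00123, 2022.
\bibitem{tateo} D. Tateo, J. Banfi, A. Riva, F. Amigoni, and A. Bonarini. Multiagent connected path planning: PSPACE-completeness and how to deal with it. In \emph{Proc. AAAI}, 2018.
\bibitem{fekete} S. P. Fekete, P. Kramer, C. Rieck, C. Scheffer, and A. Schmidt. Efficiently reconfiguring a connected swarm of labeled robots. arXiv:2209.11028, 2022.
\bibitem{arrighi} E. Arrighi, H. Fernau, M. de Oliveira Oliveira, and P. Wolf. Order reconfiguration under width constraints. \emph{J. Graph Algorithms and Applications}, 27(6):409--431, 2023.
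\bibitem{bhatt} S. N. Bhatt and S. S. Cosmadakis. The complexity of minimizing wire lengths in VLSI layouts. \emph{Information Processing Letters}, 25(4), 1987.
\bibitem{vempala} S. Vempala. Random projection: A new approach to VLSI layout. In \emph{Proc. FOCS}, 1998.
\bibitem{dubey} C. Dubey, U. Feige, and W. Unger. Hardness results for approximating the bandwidth. \emph{J. Computer and System Sciences}, 77(1), 2011.
\bibitem{matousek} J. Matou\v{s}ek and A. Sidiropoulos. Inapproximability for metric embeddings into $\R^d$. \emph{Trans. Amer. Math. Soc.}, 362, 2010.
\bibitem{barrett} B. Barrett and D. Hume, with an appendix by L. Guth and E. Portnoy. Thick embeddings of graphs into symmetric spaces via coarse geometry. arXiv:2112.05305.
\bibitem{gale} D. Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86(10), 1979.
\bibitem{chung} F. R. K. Chung and P. D. Seymour. Graphs with small bandwidth and cutwidth. \emph{Discrete Mathematics}, 75, 1989.
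\bibitem{boas} P. van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.
\bibitem{wrochna} M. Wrochna. Reconfiguration in bounded bandwidth and tree-depth. \emph{J. Computer and System Sciences}, 93, 2018.
\bibitem{canny} J. Canny. Some algebraic and geometric computations in PSPACE. In \emph{Proc. STOC}, 1988.
\bibitem{assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111, 1983.
\bibitem{beck} J. Beck and T. Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3(1), 1981.
\end{thebibliography}
\end{document}
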